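\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\balpha}{{\boldsymbol \alpha}}
\newcommand{\bDelta}{{\boldsymbol \Delta}}
\newcommand{\bA}{{\boldsymbol A}}
\newcommand{\bh}{{\boldsymbol h}}
\newcommand{\bu}{{\boldsymbol u}}
\newcommand{\bw}{{\boldsymbol w}}
\newcommand{\bx}{{\boldsymbol x}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}

\title{A Short Convergence Proof for Distributed Dual Coordinate Ascent
with Imbalanced Data on a General Tree Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the convergence
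theorem of Cho, Lai and Xu for weighted dual coordinate ascent on a tree
network, with a misplaced parenthesis in its statement corrected. We write
the gain in the dual objective as a separable concave function minus a
quadratic form, and subtract two one-line inequalities, one for each part.
The same argument gives the rate of the solver at the leaves, so it covers
the whole tree. A two-point example shows that the correction is necessary.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In Machine Learning (ML), a training set is often too large for one machine
and is spread over a network. Communication is then expensive, so each
machine does a substantial amount of local work before the results are
combined. A convergence analysis has to show that this local progress adds up
to global progress.

For methods built on Stochastic Dual Coordinate Ascent (SDCA) \cite{sdca},
the authors of \cite{cocoa} showed this on a star network, and the authors of
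\cite{tree} extended the result to trees. To handle imbalanced data, Cho, Lai
and Xu \cite{source} let each node combine the updates of its children with
unequal weights. Their method is called Generalized distributed Dual
Coordinate Ascent on a tree (GDCA-Tree), and their main result
\cite[Theorem 4.3]{source} is a geometric convergence rate at every non-leaf
node. The central estimate in its proof is quoted from the appendix of
\cite{tree}. The rate at the leaves is quoted from \cite{cocoa}, where it has
a separate primal-dual proof.

In this paper, we prove the theorem from the definitions in half a page, for
all weights, all local improvement parameters and all admissible values of
the data parameter $\rho$. The rate at the leaves follows from a special case
of the same argument. The bound displayed in \cite{source} has a misplaced
parenthesis and is false if read literally. We prove the intended bound,
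which is the one that the argument of \cite{source} leads to and that
Section~4.3 of that paper uses.

\medskip
\textbf{Notations:} Vectors and matrices are written in bold. A tree node $Q$
is identified with the set of indices of the data in its subtree, and
$\overline{Q}$ is the complement of this set. The index sets
$[Q;1],\dots,[Q;K]$ of its $K$ children partition $Q$. For an index set $S$,
we write $\R^S$ for the vectors in $\R^m$ that vanish outside $S$. Each
$\bh\in\R^Q$ splits as $\bh=\sum_k\bh_{[k]}$ with $\bh_{[k]}\in\R^{[Q;k]}$.
We treat one node at a time, so we drop the layer subscripts of
\cite{source}.

\section{Problem Formulation}
\label{sec:prob}

We are given data $\bx_1,\dots,\bx_m\in\R^d$ with $\|\bx_j\|_2\le1$, a
parameter $\lambda>0$, and convex losses $\ell_j:\R\to\R$. The primal problem
is to minimize $\frac{\lambda}{2}\|\bw\|_2^2+\frac1m\sum_j\ell_j(\bw^T\bx_j)$
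over $\bw\in\R^d$. Its dual is
\begin{equation}\label{prob:dual}
\underset{\balpha\in\R^m}{\text{maximize}}\;\;
D(\balpha)\triangleq-\frac{\lambda}{2}\|\bA\balpha\|_2^2
-\frac1m\sum_{j=1}^m\ell_j^*(-\alpha_j),
\end{equation}
where $\bA$ has columns $\bx_j/(\lambda m)$ and
$\ell_j^*(b)=\sup_a\{ab-\ell_j(a)\}$. We call $\balpha$ feasible if
$D(\balpha)>-\infty$.

Throughout, the losses are $1/\gamma$-smooth for some $\gamma>0$, i.e.,
$\ell_j'$ is $1/\gamma$-Lipschitz. We use this only through the textbook fact
that
\begin{equation}\label{eq:smooth}
b\mapsto\ell_j^*(b)-\tfrac{\gamma}{2}b^2\quad\text{is convex.}
\end{equation}
For completeness, smoothness gives
$\ell_j(a)=\min_z\{\ell_j(z)+\ell_j'(z)(a-z)+\frac{1}{2\gamma}(a-z)^2\}$.
Hence $\ell_j^*(b)=\sup_z\{bz-\ell_j(z)+\frac{\gamma}{2}(b-\ell_j'(z))^2\}$,
and the function in \eqref{eq:smooth} is a supremum of affine functions. In
particular, $D$ is upper semicontinuous and strongly concave, so all maxima
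of $D$ below are attained.

\section{Review of Convergence Proofs for Distributed Dual Coordinate Ascent}
\label{sec:review}

The closest previous proofs are those of \cite[Theorem 2]{cocoa} and of its
extension to trees in \cite{tree}. Both use Jensen's inequality to reduce the
problem to a lower bound on the sum of the local sub-optimality gaps. To
obtain this bound, they merge the local problems into one maximization and
re-expand the squared norms, so as to recover $D$ at a point where all blocks
have moved. They bound the leftover cross terms by a quadratic penalty and
restrict the penalized problem to the segment towards the optimum. Finally,
they apply strong concavity of $D$ and tune the step length to cancel the
penalty. The rate at a leaf is derived separately in \cite{cocoa}, by
constructing a local primal problem and adapting the duality gap argument of
\cite{sdca}. The later analysis in \cite{cocoaplus} concerns modified local
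problems and a different data parameter.

Our proof keeps the Jensen step, in the weighted form of \cite{source}, and
its trial steps are those at which the tuning in \cite{cocoa} arrives. What
we remove is the computation in between, together with the separate analysis
of the leaves. In its place we use the fact that shrinking a step by a factor
$\eta$ keeps at least $\eta$ times a concave gain, but only $\eta^2$ times a
quadratic cost. This principle is known: it underlies the comparisons of
quadratic models with different coefficients in \cite{karimi,karimireddy}.
Comparing a quadratic form with its block diagonal part is also known. It is
the stable decomposition condition of subspace correction methods
\cite{xu,park}, and the rate for random block updates in \cite{sdna} is
expressed by such a comparison, with the curvature of the separable term
included as it is here.

\section{Convergence of generalized distributed dual coordinate ascent in a
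tree network}
\label{sec:GDCA}

We first recall GDCA-Tree. A node $Q$ starts from a feasible $\balpha^{(0)}$
and changes only the coordinates in $Q$. The frozen coordinates
$\balpha_{\overline{Q}}$ are arbitrary, and reach the node through its input
$\bw=\bA\balpha^{(0)}$. A non-leaf node has weights $\beta_k\ge0$ with
$\sum_k\beta_k=1$. In each iteration, all children are called at the current
point $\balpha^{(t)}$, the $k$-th child returns a possibly random step
$\bDelta_k\in\R^{[Q;k]}$, and the node sets
\begin{equation}\label{eq:updating}
\balpha^{(t+1)}=\balpha^{(t)}+\sum_{k=1}^K\beta_k\bDelta_k
=\sum_{k=1}^K\beta_k\big(\balpha^{(t)}+\bDelta_k\big),
\qquad \bw^{(t+1)}=\bA\balpha^{(t+1)}.
\end{equation}
A leaf runs LocalSDCA: each iteration maximizes $D$ over one of the leaf's
coordinates, drawn uniformly at random. After $T$ iterations, a node of
either kind returns $\balpha^{(T)}-\balpha^{(0)}$.

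The sub-optimality gap on an index set $S$ is
\begin{equation}\label{def:epsilon}
\epsilon_S(\balpha)\triangleq\max_{\bh\in\R^S}D(\balpha+\bh)-D(\balpha),
\end{equation}
and $\epsilon_{Q,k}\triangleq\epsilon_{[Q;k]}$ is the local gap of the $k$-th
child. A step in $\R^S$ lowers $\epsilon_S$ by exactly the amount by which it
raises $D$. The hypothesis on the children is the following.

\begin{assumption}[Geometric improvement at a child node \cite{source}]
\label{asp:local}
There is $\Theta^k\in[0,1)$ such that, whenever the $k$-th child of $Q$ is
called at a feasible $\balpha$, its step satisfies
$\E[\epsilon_{Q,k}(\balpha+\bDelta_k)]\le\Theta^k\,\epsilon_{Q,k}(\balpha)$.
Equivalently,
\begin{equation}\label{eq:local}
\E[D(\balpha+\bDelta_k)]-D(\balpha)\ge(1-\Theta^k)\,\epsilon_{Q,k}(\balpha).
\end{equation}
\end{assumption}

Leaves satisfy this assumption by the next proposition. The proof of the
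theorem does not use it, and we derive it in Section~\ref{subsec:leaf}.

\begin{proposition}[\cite{cocoa}]\label{prop:leaf}
A leaf $B$ that runs $T$ iterations of LocalSDCA satisfies
Assumption~\ref{asp:local} with the parameter
$\big(1-\frac{\lambda m\gamma}{1+\lambda m\gamma}\cdot\frac{1}{|B|}\big)^{T}$.
\end{proposition}

We now state and prove the convergence theorem.

\begin{theorem}[{\cite[Theorem 4.3]{source}, parenthesis corrected}]
\label{thm:main}
Let the losses be $1/\gamma$-smooth, and let the children of $Q$ satisfy
Assumption~\ref{asp:local} with parameters $\Theta^1,\dots,\Theta^K$. Let
\begin{equation}\label{def:rho}
\rho\ge\rho_{min}\triangleq\max_{\bh\in\R^Q\setminus\{0\}}\lambda^2m^2\,
\frac{\sum_{k}\|\bA\bh_{[k]}\|_2^2-\|\bA\bh\|_2^2}{\|\bh\|_2^2}.
\end{equation}
Then, for every feasible $\balpha^{(0)}$ and every $T$,
\begin{equation}\label{ieq:main}
\E\big[\epsilon_Q(\balpha^{(T)})\big]\le
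\bigg(\max_{k=1,\dots,K}\Big(1-(1-\Theta^k)\beta_k\,
\frac{\lambda m\gamma}{\rho+\lambda m\gamma}\Big)\bigg)^{T}
\epsilon_Q(\balpha^{(0)}).
\end{equation}
Here $\epsilon_Q(\balpha^{(t)})=D(\balpha_Q^\star,\balpha_{\overline{Q}})
-D(\balpha_Q^{(t)},\balpha_{\overline{Q}})$, where $\balpha_Q^\star$
maximizes $D(\cdot,\balpha_{\overline{Q}})$.
\end{theorem}

\begin{proof}
Taking $\bh$ in a single block shows that $\rho_{min}\ge0$, so
$\eta\triangleq\lambda m\gamma/(\rho+\lambda m\gamma)$ lies in $(0,1]$. Fix a
feasible $\balpha$ and put $\bw=\bA\balpha$. By \eqref{prob:dual}, the gain
of a step $\bh$ is $D(\balpha+\bh)-D(\balpha)=\phi(\bh)-q(\bh)$, where
\begin{align*}
\phi(\bh)&\triangleq\frac1m\sum_{j=1}^m\Big(\ell_j^*(-\alpha_j)
-\ell_j^*(-\alpha_j-h_j)+\frac{\gamma}{2}h_j^2-h_j\bw^T\bx_j\Big),\\
q(\bh)&\triangleq\frac{\lambda}{2}\|\bA\bh\|_2^2
+\frac{\gamma}{2m}\|\bh\|_2^2 .
\end{align*}
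Let $\bh\in\R^Q$ attain $\epsilon_Q(\balpha)$. The $j$-th term of $\phi$
depends only on $h_j$, vanishes at $h_j=0$, and is concave by
\eqref{eq:smooth}. Hence
\begin{equation}\label{ieq:phi}
\sum_k\phi(\eta\bh_{[k]})=\phi(\eta\bh)\ge\eta\,\phi(\bh).
\end{equation}
By \eqref{def:rho}, and then by $\|\bh\|_2^2\le\frac{2m}{\gamma}q(\bh)$,
\begin{equation}\label{ieq:q}
\sum_kq(\eta\bh_{[k]})
\le\eta^2\Big(q(\bh)+\frac{\rho\|\bh\|_2^2}{2\lambda m^2}\Big)
\le\eta^2\Big(1+\frac{\rho}{\lambda m\gamma}\Big)q(\bh)=\eta\,q(\bh).
\end{equation}
The step $\eta\bh_{[k]}$ gains at most $\epsilon_{Q,k}(\balpha)$. So
subtracting \eqref{ieq:q} from \eqref{ieq:phi} gives
\begin{equation}\label{ieq:key}
\sum_k\epsilon_{Q,k}(\balpha)\ge\eta\,\epsilon_Q(\balpha).
\end{equation}

Now condition on the run up to $\balpha^{(t)}=\balpha$, and put
$c=\min_k(1-\Theta^k)\beta_k$. Concavity of $D$ applied to
\eqref{eq:updating}, followed by \eqref{eq:local} and \eqref{ieq:key}, gives
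\[
\E[D(\balpha^{(t+1)})]-D(\balpha)
\ge\sum_k\beta_k\big(\E[D(\balpha+\bDelta_k)]-D(\balpha)\big)
\ge c\sum_k\epsilon_{Q,k}(\balpha)\ge c\eta\,\epsilon_Q(\balpha).
\]
Thus $\balpha^{(t+1)}$ is almost surely feasible, and
$\E[\epsilon_Q(\balpha^{(t+1)})]\le(1-c\eta)\,\epsilon_Q(\balpha)$. Taking
the expectation over $\balpha^{(t)}$ and iterating proves \eqref{ieq:main}.
\end{proof}

Inequality \eqref{ieq:main} is Assumption~\ref{asp:local} for $Q$ as a child
of its own parent, provided that the weights are positive. Starting from
Proposition~\ref{prop:leaf}, it therefore passes up the tree to the root,
where $\epsilon_Q$ is the sub-optimality in \eqref{prob:dual}.

\subsection{Local improvement at a leaf node}
\label{subsec:leaf}

The derivation of \eqref{ieq:key} does not involve the algorithm, so it holds
for any partition of any index set. The finest partition gives the rate of
LocalSDCA, with no primal problem and no duality gap.

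\begin{proof}[Proof of Proposition~\ref{prop:leaf}]
Partition $B$ into single indices. Since
$\sum_j\|h_j\bx_j\|_2^2\le\|\bh\|_2^2$, we may take $\rho=1$ in
\eqref{def:rho}. By \eqref{ieq:key}, one iteration from $\balpha$ lowers
$\epsilon_B$ in expectation by
\[
\frac{1}{|B|}\sum_{j\in B}\epsilon_{\{j\}}(\balpha)\ge
\frac{1}{|B|}\cdot\frac{\lambda m\gamma}{1+\lambda m\gamma}\,
\epsilon_B(\balpha).
\]
Iterating $T$ times proves the claim.
\end{proof}

\subsection{Impact of the data on the convergence bound}
\label{subsec:data}

The parameter $\rho$ enters the proof only in \eqref{ieq:q}. Therefore
\eqref{ieq:key} and \eqref{ieq:main} remain true when
$\eta=\lambda m\gamma/(\rho+\lambda m\gamma)$ is replaced by
\[
\eta_Q\triangleq\min_{\bh\in\R^Q\setminus\{0\}}
\frac{q(\bh)}{\sum_kq(\bh_{[k]})}\in[\eta,1].
\]
This is the constant that \cite{sdna} obtains for exact maximization over one
uniformly random block. It can be much larger than $\eta$. Suppose that two
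children hold one unit vector each, with inner product $1/2$, and put
$s=\lambda m\gamma$. Then $\eta\le s/(s+1/2)$ tends to $0$ with $\lambda$,
while $\eta_Q=(s+1/2)/(s+1)$ stays above $1/2$.

For every dataset and partition, $\eta_Q$ is the best constant in
\eqref{ieq:key} that is valid for all $1/\gamma$-smooth losses, so the short
argument loses nothing in this step. To see this, take
$\ell_j(a)=a^2/(2\gamma)$, so that $D=-q$, and let $\balpha\in\R^Q$ attain
the minimum defining $\eta_Q$. Write $\langle\cdot,\cdot\rangle$ for the
inner product with $\langle\bh,\bh\rangle=q(\bh)$. First-order optimality
gives $\langle\balpha,\bu\rangle=\eta_Q\langle\balpha_{[k]},\bu\rangle$ for
all $\bu\in\R^{[Q;k]}$. For such $\bu$,
\[
D(\balpha+\bu)-D(\balpha)
=\eta_Q^2\,q(\balpha_{[k]})-q(\bu+\eta_Q\balpha_{[k]}).
\]
Hence $\sum_k\epsilon_{Q,k}(\balpha)=\eta_Q^2\sum_kq(\balpha_{[k]})
=\eta_Q\,q(\balpha)=\eta_Q\,\epsilon_Q(\balpha)$.

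\section{Numerical Example}
\label{sec:example}

The factor per iteration in \eqref{ieq:main} is
$\max_k\big(1-(1-\Theta^k)\beta_k\eta\big)$. For $\beta_k=1/K$, it is the
factor of \cite{cocoa,tree}. The display in \cite[Theorem 4.3]{source} closes
the parenthesis before $\eta$, and so reads
$\max_k\big(1-(1-\Theta^k)\beta_k\big)\,\eta$. We compare both expressions
with an instance that can be solved exactly.

Let $m=2$, $d=1$, $\bx_1=\bx_2=1$, $\lambda=1$ and $\ell_j(a)=a^2$, so that
$\gamma=1/2$. The root has two children, each with one data point and weight
$1/2$. Then
\[
D(\balpha)=-\tfrac14\big(\alpha_1^2+\alpha_1\alpha_2+\alpha_2^2\big),
\qquad\rho_{min}=1,\qquad\eta=\frac{1}{1+\rho}\le\frac12 .
\]
Let each child move a fraction $\tau\in(0,1]$ of the way to its own
maximizer, so that Assumption~\ref{asp:local} holds with
$\Theta^k=(1-\tau)^2$. From $\balpha=(a,-a)$, the two children move their
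coordinates by $-\tau a/2$ and $\tau a/2$, and the next iterate is
$(1-\tau/4)\balpha$. Starting from $(1,-1)$, each iteration thus multiplies
the gap by exactly $(1-\tau/4)^2$.

For $\tau=1$, the children are running LocalSDCA, and the true factor is
$9/16$. The printed factor is at most $\eta\le1/2$ for all admissible
$\Theta^k$ and $\rho$, so the literal statement fails. For general $\tau$ and
$\rho=1$, the true factor and the factor in \eqref{ieq:main} are,
respectively,
\[
1-\frac{\tau}{2}+\frac{\tau^2}{16}
\qquad\text{and}\qquad
1-\frac{\tau}{2}+\frac{\tau^2}{4}.
\]
They agree to first order as $\tau\to0$. On this instance, therefore, no
constant larger than $\lambda m\gamma/(\rho_{min}+\lambda m\gamma)$ makes
\eqref{ieq:main} valid for all children that satisfy
Assumption~\ref{asp:local}.

\begin{thebibliography}{10}
\small

\bibitem{sdca}
S.~Shalev-Shwartz and T.~Zhang,
``Stochastic dual coordinate ascent methods for regularized loss
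minimization,''
\emph{J. Mach. Learn. Res.}, vol.~14, 2013. arXiv:1209.1873.

\bibitem{cocoa}
M.~Jaggi, V.~Smith, M.~Tak\'a\v{c}, J.~Terhorst, S.~Krishnan, T.~Hofmann, and
M.~I. Jordan,
``Communication-efficient distributed dual coordinate ascent,''
in \emph{Proc. NIPS}, 2014. arXiv:1409.1458.

\bibitem{tree}
M.~Cho, L.~Lai, and W.~Xu,
``Distributed dual coordinate ascent in general tree networks and
communication network effect on synchronous machine learning,''
\emph{IEEE J. Sel. Areas Commun.}, vol.~39, 2021. arXiv:1703.04785.

\bibitem{source}
M.~Cho, L.~Lai, and W.~Xu,
``Distributed dual coordinate ascent with imbalanced data on a general tree
network,''
in \emph{Proc. IEEE MLSP}, 2023. arXiv:2308.14783.

\bibitem{cocoaplus}
C.~Ma, V.~Smith, M.~Jaggi, M.~I. Jordan, P.~Richt\'arik, and M.~Tak\'a\v{c},
``Adding vs.\ averaging in distributed primal-dual optimization,''
in \emph{Proc. ICML}, 2015. arXiv:1502.03508.

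\bibitem{karimi}
H.~Karimi, J.~Nutini, and M.~Schmidt,
``Linear convergence of gradient and proximal-gradient methods under the
Polyak-{\L}ojasiewicz condition,''
in \emph{Proc. ECML PKDD}, 2016. arXiv:1608.04636.

\bibitem{karimireddy}
S.~P. Karimireddy, S.~U. Stich, and M.~Jaggi,
``Global linear convergence of Newton's method without strong-convexity or
Lipschitz gradients,''
arXiv:1806.00413, 2018.

\bibitem{xu}
J.~Xu,
``Iterative methods by space decomposition and subspace correction,''
\emph{SIAM Review}, vol.~34, 1992.

\bibitem{park}
J.~Park,
``A sharp convergence estimate for successive subspace correction methods for
composite quadratic optimization,''
arXiv:2612.49630.

\bibitem{sdna}
Z.~Qu, P.~Richt\'arik, M.~Tak\'a\v{c}, and O.~Fercoq,
``SDNA: Stochastic dual Newton ascent for empirical risk minimization,''
in \emph{Proc. ICML}, 2016. arXiv:1502.02268.

\end{thebibliography}

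\end{document}
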